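# Dynamical mean field theory for stochastic gradient methods at extensive width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove dynamical mean-field equations for two-layer networks trained on Gaussian data when the number $q$ of hidden units grows with the dimension $d$, up to $q\propto d$, and the number of samples is proportional to the number $dq$ of weights. This extends the finite-width theorem of Gerbelot, Troiani, Mignacco, Krzakala and Zdeborová to a regime where their equations can fail. The additive Gaussian noise of the finite-width theory is replaced by a random potential on the sphere, shared by all neurons, and the neurons interact through a pair force with memory. The result covers multi-pass stochastic gradient descent, momentum and non-separable weight updates, with a polynomial rate of convergence. The proof exchanges the samples one at a time and compares two exact likelihood ratios.

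## 1. Introduction

Networks are trained by passing many times over the same data, so the weights become correlated with the samples. Dynamical mean-field theory (DMFT) accounts for these correlations exactly in high dimension. It replaces the data by Gaussian noise and memory terms, whose kernels solve self-consistent equations.

Gerbelot, Troiani, Mignacco, Krzakala and Zdeborová [1] proved such equations for the iteration
$$v^{t+1}=h^t(v^0,\dots,v^t)+X^\top g^t(r^t),\qquad r^t=X\sum_{k\le t}v^k ,\tag{1.1}$$
with a Gaussian design $X\in\mathbb R^{n\times d}$ and iterates in $\mathbb R^{d\times q}$. Their theorem keeps the width $q$ fixed and takes $n$ proportional to $d$. In practice, hidden layers are often as wide as the input. The number of weights is then of order $d^2$, and so is the number of samples needed to determine them.

Here we lift both restrictions for two-layer networks. Gaussian conditioning, the method of [1], is not available: once $q\ge d$, a single preactivation matrix $r^t$ can reveal all of $X$. For the same reason, an unrestricted $g^t$ could compute any regular function of the data, so some structure is needed. We take $g^t$ to have the form produced by backpropagation, and we keep non-separable weight updates. Our result covers:

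1. every width from a small power of $d$ up to a multiple of $d$, with $n\asymp dq$;
2. general smooth activations with bounded derivatives and no affine component;
3. teachers of extensive width and deterministic initializations, informed or not;
4. mini-batches, learning rate schedules, momentum and spectral updates.

The theorem concerns the network itself. No Gaussian equivalence is assumed.

## 2. Related works

Celentano, Cheng and Montanari [2] proved DMFT for gradient flow, and [1] added stochastic and non-separable updates. Later work gives entrywise estimates [3], dimension-free couplings [4], small batches [5], a rigorous cavity method [6] and rates by interpolation [7]. These results are formulated for a bounded number of weight vectors.

For wide networks, Montanari and Urbani [8] replace the empirical risk by a Gaussian process and derive its DMFT by physics methods, sending $d$ to infinity before the width. The idea that the network may behave as a Gaussian field in its weights is taken from there.

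At $q\propto d$ and $n\propto d^2$, Bayesian learning is studied in [9] for quadratic activations and, by replica methods, in [10] for general ones. The closest dynamical results concern the quadratic case, where the output is linear in $WW^\top$. Martin, Biroli and Bach [11] derive DMFT equations for it heuristically, and Nguyen, Lu and Sen [12] prove universality of approximate message passing for quadratic sensing. We know of no earlier proof of DMFT at extensive width for general activations.

Our tools also have precedents. Girsanov's formula was used for DMFT by Ben Arous and Guionnet [13], and combined with Lindeberg's method by Dembo, Lubetzky and Zeitouni [14]. Stein kernels for functions of Gaussian variables come from [15, 16]. A small random perturbation of the iteration is used in [1, 17]. The new step is to compare the likelihood ratios of one sample and of its Gaussian surrogate through their gradients, which requires only first derivatives of the dynamics.

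## 3. Main result

Let $\mathbb S$ be the set of $d\times q$ matrices $W$ whose columns $w_j$ have unit norm, and let $P_w=I-ww^\top$. The network used at time $t$, and its gradient along $\mathbb S$, are
$$f^t(x;W)=\frac1{\sqrt q}\sum_{j=1}^q a^t_j\,\sigma_t(w_j\cdot x),\qquad \nabla f^t(x;W)_j=\frac{a_j^t}{\sqrt q}\,\sigma_t'(w_j\cdot x)P_{w_j}x .$$
Given samples $x_1,\dots,x_n$ and a fixed horizon $T$, we study
$$W^t=h^t(B,U^0,\dots,U^{t-1}),\qquad y^t_\mu=f^t(x_\mu;W^t),\qquad U^t=\frac1d\sum_{\mu=1}^n g^t_\mu(y^0_\mu,\dots,y^t_\mu)\,\nabla f^t(x_\mu;W^t).\tag{3.1}$$
Here $W^t$ is defined for $t\le T$, and $y^t,U^t$ for $t<T$. The deterministic matrix $B$ has $d$ rows and stores side information such as the teacher and the initialization.

Up to the projections $P_{w_j}$, the matrix $U^t$ equals $X^\top$ times a row-wise function of $XW^t$. One step of (3.1) is therefore two steps of (1.1), after rescaling weights and data by $\sqrt d$.

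### 3.1 Examples of algorithms

**Stochastic gradient descent.** Let $W^0$ be the teacher and $W^1$ the initialization, and set $B=[W^0|W^1]$ and $g^0_\mu=0$. For a loss $\ell$, label noises $\zeta_\mu$, mini-batches $\mathcal I_t$ and step sizes $\gamma_t$, take
$$g^t_\mu=-\gamma_t\mathbf 1\{\mu\in\mathcal I_t\}\,\partial_1\ell(y^t_\mu,y^0_\mu+\zeta_\mu),\qquad w^{t+1}_j=\frac{w^t_j+P_{w^t_j}U^t_j}{\|w^t_j+P_{w^t_j}U^t_j\|}.$$
This is multi-pass SGD with normalized neurons. The square loss is allowed. Random mini-batches and label noises are handled by conditioning on them.

**Momentum and non-separable updates.** In the last formula, $U^t$ may be replaced by a linear combination of $U^0,\dots,U^t$, or by the spectrally normalized gradient $U^t(I+U^{t\top}U^t)^{-1/2}$. It may also be replaced by $\Sigma U^t$, which is how a data covariance $\Sigma$ enters after whitening. In that case $\Sigma^{1/2}$ is appended to $B$.

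### 3.2 Statement of the main theorem

**Notations.** We write $N=dq$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and for a tuple of matrices it is the largest operator norm. A map $F$ is *tame* if
$$\|F(A)-F(A')\|_F\le L(1+\|A\|+\|A'\|)^L\,\|A-A'\|_F .$$
A real function $\Phi$ of finitely many $d\times q$ matrices is an *observable* if $\sqrt q\,\Phi$ is tame and $|\Phi(A)|\le L(1+\|A\|)^L$. For standard normal variables $z,z'$ with correlation $\rho$, put $\kappa_{ts}(\rho)=\mathbb E\,\sigma_t(z)\sigma_s(z')$. The letter $x$ denotes a fresh $\mathcal N(0,I_d)$ vector.

**Assumptions.** For a fixed constant $L$:

- **(A1)** $d^{1/L}\le q\le Ld$ and $N/L\le n\le LN$.
- **(A2)** The samples $x_\mu$ are i.i.d. $\mathcal N(0,I_d)$.
- **(A3)** $|a_j^t|\le L$. Each $\sigma_t$ is a fixed smooth function whose derivatives of every order $\ge1$ are bounded, and $\mathbb E\sigma_t(z)=\mathbb E\sigma_t'(z)=0$.
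- **(A4)** The functions $g^t_\mu$ are deterministic and $C^4$. Their derivatives of orders one to four are bounded by $L$, and $|g^t_\mu(0)|\le L\log d$.
- **(A5)** $\|B\|\le L$. Each $h^t$ is defined for all rotations of $B$ and all $U^0,\dots,U^{t-1}$. It is $C^1$, tame and $\mathbb S$-valued, and $h^t(OB,OU^0,\dots)=O\,h^t(B,U^0,\dots)$ for $O\in SO(d)$.

The activations tanh, softplus and GELU satisfy (A3) after subtracting an affine function. A linear component would create directions of curvature of order $q$, in which steps of the size used in (3.1) are unstable.

**Theorem 3.1 (High-dimensional dynamics at extensive width).** *Consider the process*
$$\theta^t=h^t(B,u^0,\dots,u^{t-1})\in\mathbb S,$$
$$u^t_j=a^t_j\Big[\frac1{\sqrt d}\nabla H^t(\theta^t_j)+\sum_{s\le t}R_g(t,s)\sum_{l=1}^q a^s_l\,\kappa_{ts}'(\theta^t_j\cdot\theta^s_l)\,P_{\theta^t_j}\theta^s_l\Big]\in\mathbb R^d,\tag{3.2}$$
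$$\eta^t_\mu=\omega^t+\sum_{s<t}R_\theta(t,s)\,g^s_\mu(\eta_\mu)\in\mathbb R .\tag{3.3}$$
*Here $\omega$ is a centered Gaussian vector with covariance $C_\theta$. The $H^t$ are centered jointly Gaussian fields on the unit sphere, with $\mathbb E H^t(w)H^s(w')=C_g(t,s)\kappa_{ts}(w\cdot w')$. The four scalar kernels are*
$$C_\theta(t,s)=\mathbb E\,f^t(x;\theta^t)f^s(x;\theta^s),\qquad R_\theta(t,s)=\frac1d\,\mathbb E\Big\langle\nabla f^t(x;\theta^t),\frac{\partial\theta^t}{\partial u^s}\nabla f^s(x;\theta^s)\Big\rangle,$$
$$C_g(t,s)=\frac1N\sum_\mu\mathbb E\,g^t_\mu(\eta_\mu)g^s_\mu(\eta_\mu),\qquad R_g(t,s)=\frac1N\sum_\mu\mathbb E\,\frac{\partial g^t_\mu(\eta_\mu)}{\partial\omega^s}.$$
*Under (A1)–(A5) there is $c=c(T,L)>0$ such that, for every $p\ge1$, every observable $\Phi$ and every tame $\phi:\mathbb R^T\to\mathbb R$,*
$$\big\|\Phi(W^0,\dots,W^T)-\mathbb E\Phi(\theta^0,\dots,\theta^T)\big\|_{L^p}+\Big\|\frac1n\sum_\mu\big(\phi(y_\mu)-\mathbb E\phi(\eta_\mu)\big)\Big\|_{L^p}\le Cq^{-c}.$$
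*The constant $C$ depends only on $p$, $T$, $L$ and the activations.*

The derivative $\partial\theta^t/\partial u^s$ is the response to a field added to (3.2) at time $s$, with $H$ and the kernels held fixed. The system is defined recursively. The kernels with indices below $t$ determine $\theta^t$, then $C_\theta(t,\cdot)$ and $R_\theta(t,\cdot)$, then $\eta^t$, and finally $C_g(t,\cdot)$ and $R_g(t,\cdot)$.

As in the non-separable case of [1], the effective weights remain high-dimensional, while the data enter only through four $T\times T$ kernels. In the SGD example, the test error $\mathbb E_x(f^t-f^0)^2$ is an observable by Lemma A.2. It therefore concentrates on $C_\theta(t,t)-2C_\theta(t,0)+C_\theta(0,0)$.

## 4. Proof

We first show on a single step why the finite-width equations must change. We then prove the theorem by induction on time. Probability tools are in Appendix A, a priori bounds in Appendix B, and the removal of an auxiliary perturbation in Appendix C.

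**Notations for the proof.** We write $Z\prec a$ if $\|Z\|_{L^p}\le C_{p,\iota}\,d^\iota a$ for all $p\ge1$ and $\iota>0$, uniformly over the systems considered. This relation is stable under products and under maxima over polynomially many indices. *Negligible* means $O(d^{-D})$ for every $D$. We take $d$ large and allow $L$ to be increased.

### 4.1 A first example: one step from an orthogonal initialization

Let $q=d$, $n=\alpha d^2$, $W^0=I$, $a_j^0=1$ and $g^0_\mu=1$. Then $U^0$ has zero diagonal, and $U^0_{lj}=d^{-3/2}\sum_\mu\sigma_0'(x_{\mu j})x_{\mu l}$ for $l\ne j$. Hence
$$\frac1d\,\mathbb E\operatorname{Tr}(U^0U^0)=\alpha\Big(1-\frac1d\Big)\big(\mathbb E\sigma_0''(z)\big)^2 .$$
If the equations of [1] are used at this width, the reaction term is diagonal and the noise has independent centered rows. They predict the value $0$. The missing correlation between $U^0_{lj}$ and $U^0_{jl}$ is restored in (3.2), because neurons $j$ and $l$ feel the same potential.

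### 4.2 The general case

**Perturbation.** Let $\varepsilon=q^{-c_0}$, with $c_0>0$ small. Replace each $g^t_\mu$ by $\varepsilon^{-1}\psi(\varepsilon g^t_\mu)$, where $\psi$ is a fixed smooth, compactly supported function equal to the identity on $[-1,1]$. This preserves (A4) and gives $|g^t_\mu|\le C/\varepsilon$. Add $\varepsilon(\Xi^t+\tilde\Xi^t)$ to $U^t$ and to $u^t$, where $\Xi^t,\tilde\Xi^t$ are independent matrices with i.i.d. $\mathcal N(0,1/d)$ entries. For the rest of Section 4, the symbols $g,\theta,\eta$ and the kernels refer to this perturbed system.

**Hybrid systems.** Let $C_\mu$ and $R_\mu$ be the $\mu$-th expectations in the sums defining $C_g$ and $R_g$. Let $G_\mu$ be independent centered Gaussian fields on $\mathbb S$ with
$$\mathbb E\,G^t_\mu(W)G^s_\mu(W')=C_\mu(t,s)\,\mathbb E_xf^t(x;W)f^s(x;W').$$
The contribution of sample $\mu$ and its *surrogate* are
$$V^t_\mu=\frac1d\,g^t_\mu(y_\mu)\nabla f^t(x_\mu;W^t),\qquad \bar V^t_\mu=\frac1d\Big[\nabla G^t_\mu(W^t)+\sum_{s\le t}R_\mu(t,s)\,\mathbb E_xf^s(x;W^s)\nabla f^t(x;W^t)\Big].$$
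For disjoint sets $I,J\subset[n]$, the *hybrid* $(I,J)$ is the iteration (3.1) with
$$U^t=\varepsilon(\Xi^t+\tilde\Xi^t)+\sum_{\mu\in I}V^t_\mu+\sum_{\mu\in J}\bar V^t_\mu .$$
The hybrid $([n],\emptyset)$ is the perturbed algorithm. By Lemma A.2, the hybrid $(\emptyset,[n])$ is the perturbed effective process.

Each hybrid is a function of a standard Gaussian sequence $\mathbf z$. A *unit variation* $\delta$ is a first-order change that moves $\mathbf z$ by at most $\sqrt d$, rotates $B$ with $\|\delta B\|_F\le1$, and adds fields of Frobenius norm at most $1$ to the $U^s$.

**Lemma 4.1 (A priori bounds).** *In every hybrid, with the supremum taken over unit variations,*
$$\|W^t\|+\|U^t\|+\max_{\mu\in I}|y^t_\mu|\prec1,\qquad \sup_\delta\big(\|\delta W^t\|_F+\|\delta U^t\|_F+d^{-1/2}\|\delta y^t\|\big)\prec1 .$$
*The kernels $C_\theta,R_\theta,C_\mu,R_\mu$ are $\prec1$. All of this holds at any noise level in $[0,1]$, with or without the truncation of $g$.*

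The proof is in Appendix B. Together with (A.1), the lemma shows that observables and the averages $\frac1n\sum_\mu\phi(y_\mu)$ deviate from their means by $\prec N^{-1/2}$. It remains to compare means.

**Likelihood ratios.** Fix $\mu$ and $t<T$. Regard $(W,\Xi)=(W^s,\Xi^s)_{s\le t}$ as deterministic, and define the following functions of $x$:
$$f^s=f^s(x;W^s),\qquad p^s=\langle\Xi^s,\nabla f^s\rangle,\qquad \nu^s=\|\nabla f^s\|_F^2/d .$$
The mean $\bar\nu^s=\mathbb E_x\nu^s$ does not depend on $W$. The vector $Y=(f^s,p^s)_{s\le t}$ is centered, and we write $\Sigma(W,\Xi)$ for its covariance.

Let $\bar\Sigma$ be the mean of $\Sigma$ along the effective process. Since $\Xi^s$ is independent of the past, Gaussian integration by parts gives
$$\bar\Sigma(f^s,f^r)=C_\theta(s,r),\qquad \bar\Sigma(p^s,p^r)=\bar\nu^s\mathbf 1_{s=r},\qquad \bar\Sigma(f^s,p^r)=\varepsilon R_\theta(s,r)\mathbf 1_{r<s}.\tag{4.1}$$
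Put
$$\mathcal E(Y,\nu)=\exp\sum_{s\le t}\Big(\frac{g^s_\mu(f)\,p^s}{\varepsilon}-\frac{g^s_\mu(f)^2\nu^s}{2\varepsilon^2}\Big),\qquad \Lambda(W,\Xi)=\mathbb E_x\mathcal E,$$
$$\bar\Lambda(W,\Xi)=\mathbb E_{G_\mu}\exp\sum_{s\le t}\Big(\frac d\varepsilon\langle\Xi^s,\bar V^s_\mu\rangle-\frac d{2\varepsilon^2}\|\bar V^s_\mu\|_F^2\Big).$$
Let $\mathcal A_t(\vartheta)$ be the set where $\|(W,\Xi)\|\le1/\varepsilon$ and $\|\Sigma-\bar\Sigma\|\le\vartheta$.

**Lemma 4.2 (One sample and its surrogate).** *There is a constant $C_*$, independent of $c_0$, with the following property. Let $c_0$ be small enough and $q^{-1/2}\le\vartheta\le q^{-1/4}$. Then on $\mathcal A_t(\vartheta)$:*

1. $|\Lambda-1|+|\bar\Lambda-1|\le\varepsilon^{-C_*}\vartheta$;
2. $|\delta(\Lambda-\bar\Lambda)|\le\varepsilon^{-C_*}\vartheta\,q^{-1/2}$ *for the derivative $\delta$ along any tangent direction $(\delta W,\delta\Xi)$ of Frobenius norm at most $1$;*
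3. $|\mathbb E_x[\phi(f)\mathcal E]-\mathbb E\phi(\eta_\mu)|\le\varepsilon^{-C_*}\vartheta\,\|\phi\|_{C^2}$ *for every $\phi$ with finite $C^2$ norm.*

We prove this in Section 4.3. Set $\vartheta_t=q^{-1/2}\varepsilon^{-(C_*+1)t}$, and take $c_0$ so small that $\vartheta_T\le q^{-1/4}$ and $\varepsilon^{-C_*-L-5}\le q^{1/4}$. We prove the following statement by induction.

> $(\mathcal H_t)$ In each of the $n+1$ hybrids $([m],[n]\setminus[m])$, we have $\|\Sigma-\bar\Sigma\|\le\vartheta_t/4$ on the indices $\le t$, except with negligible probability.

By (4.3) below, Lemma 4.1 and (A.1), the matrix $\Sigma$ deviates from its mean by $\prec N^{-1/2}$. So only its mean has to be controlled.

**Initialization.** The matrix $W^0$ is deterministic. For $t=0$ the mean of $\Sigma$ is therefore $\bar\Sigma$ in every hybrid.

**Induction.** Assume $(\mathcal H_t)$, and let $\Phi$ be an observable of $(W^0,\dots,W^{t+1},\tilde\Xi)$. Two consecutive hybrids differ in one index $\mu$. Let $\mathbb E_0$ denote expectation in the cavity system, where this index is omitted.

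Inserting sample $\mu$ amounts to running the cavity system with $\Xi^s$ replaced by $\Xi^s+V^s_\mu/\varepsilon$. Given all other randomness, this shift is determined by the noise before time $s$. Multiplying the conditional Gaussian densities shows that the shifted noise has density $\mathcal E$ with respect to the original noise, where $\mathcal E$ is evaluated along the cavity trajectory. That trajectory is independent of $x_\mu$, so averaging over $x_\mu$ gives $\Lambda$. The surrogate gives $\bar\Lambda$ in the same way. Both ratios have mean one in $\Xi$. The means of $\Phi$ in the two hybrids thus differ by exactly
$$\mathbb E_0\big[(\Phi-\mathbb E_\Xi\Phi)(\Lambda-\bar\Lambda)\big].$$

Choose a cutoff $\chi(W,\Xi)\in[0,1]$ with a polynomially bounded Lipschitz constant and support in $\mathcal A_t(\vartheta_t)$, equal to $1$ when both inequalities defining that set hold with half the bound.

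The quantity $\mathbb E_0[\Lambda\mathbf 1_{\chi<1}]$ is the probability, in the hybrid containing the sample, that $\chi<1$ at the shifted noise. The shift has Frobenius norm $\prec d^{-1/2}/\varepsilon$, so by (4.3) it moves $\Sigma$ by $\prec N^{-1/2}/\varepsilon$. This probability is therefore negligible, by $(\mathcal H_t)$ and Lemma 4.1. The same argument applies to $\bar\Lambda$, using (A.4) to bound the shift. By Cauchy–Schwarz in the two hybrids, inserting $\chi$ in the last display costs a negligible error.

Since $\Lambda\ge1/2$ where $\chi>0$, the event $0<\chi<1$ is also negligible in the cavity system. Hence the gradient of $\chi$ contributes negligibly below. Apply Cauchy–Schwarz and the Poincaré inequality in $\xi=\sqrt d\,\Xi$, followed by Lemmas 4.1 and 4.2:
$$\big|\mathbb E_0[(\Phi-\mathbb E_\Xi\Phi)\,\chi(\Lambda-\bar\Lambda)]\big|\le\|\nabla_\xi\Phi\|_{L^2}\,\|\nabla_\xi(\chi(\Lambda-\bar\Lambda))\|_{L^2}\prec\frac1{\sqrt N}\cdot\frac{\varepsilon^{-C_*}\vartheta_t}{\sqrt N}.$$
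There are at most $n\le LN$ exchanges. In each of the $n+1$ hybrids, we conclude that
$$\big|\mathbb E\Phi(W^0,\dots,W^{t+1},\tilde\Xi)-\mathbb E\Phi(\theta^0,\dots,\theta^{t+1},\tilde\Xi)\big|\prec\varepsilon\,\vartheta_{t+1}.\tag{4.2}$$

If $t+1<T$, consider the entries of $\mathbb E\Sigma$ with indices $\le t+1$.

- The $(p,p)$ entries, and the $(f^s,p^r)$ entries with $r\ge s$, agree with (4.1) in every hybrid.
- The $(f,f)$ entries are means of observables, by Lemma A.2.
- In an entry $(f^s,p^r)$ with $r<s$, we may replace $\Xi^r$ by $\tilde\Xi^r$, because the dynamics depends only on their sum. By Lemma A.2, we again obtain an observable covered by (4.2).

This proves $(\mathcal H_{t+1})$. At $t=T-1$, (4.2) is the comparison of the weights in the perturbed system.

**The outputs.** Remove any sample $\mu$ from the hybrid $([n],\emptyset)$, and take $t=T-1$. The same change of measure gives $\mathbb E\phi(y_\mu)=\mathbb E_0\mathbb E_x[\phi(f)\mathcal E]$. We may insert $\chi$ as before. Part 1 of Lemma 4.2 gives $\mathbb E_0\chi=1+O(\varepsilon^{-C_*}q^{-1/4})$, and part 3 then gives
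$$|\mathbb E\phi(y_\mu)-\mathbb E\phi(\eta_\mu)|\le C\varepsilon^{-C_*}q^{-1/4}\|\phi\|_{C^2}.$$
For a tame $\phi$, subtract $\phi(0)$, cut off at radius $1/\varepsilon$ and mollify at scale $\varepsilon$. The $C^2$ norm is then at most $\varepsilon^{-L-4}$. Since $y_\mu,\eta_\mu\prec1$, both means change by $\prec\varepsilon$, so the total error is $\prec\varepsilon$.

This proves Theorem 3.1 for the perturbed system. Appendix C removes the perturbation. ∎

### 4.3 Proof of Lemma 4.2

Here $Z=O_\varepsilon(a)$ means $\|Z\|_{L^k}\le(k/\varepsilon)^Ca$ for all $k\ge2$, with $C$ independent of $c_0$. Constants, $\log d$ and the kernels are all $O_\varepsilon(1)$. We omit time indices when possible.

**Step 1: derivatives of the statistics.** Let $Z$ be the matrix with columns $z_j=P_{w_j}\Xi_j$. Both $\|Z\|$ and $\|\delta Z\|_F$ are $O_\varepsilon(1)$. Define vectors in $\mathbb R^q$ by
$$b_j=a_j\sigma'(w_j\cdot x),\qquad \tilde b_j=a_j\sigma''(w_j\cdot x)\,(z_j\cdot x).$$
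They are centered, since $\mathbb E\sigma'=0$ and $z_j\perp w_j$. Their Jacobians in $x$ have operator norm $O_\varepsilon(1)$. We have $\nabla_xf=q^{-1/2}Wb$ and $\nabla_xp=q^{-1/2}(Zb+W\tilde b)$. Each $\nabla_xY_i$ is therefore centered, and direct differentiation gives
$$\|\nabla_xY_i\|\le\varepsilon^{-C}(1+\|x\|/\sqrt d),\qquad \|\nabla_x^2Y_i\|+\|\nabla_x\nu\|=O_\varepsilon(q^{-1/2}).$$

Next, $\delta Y_i=x\cdot\beta_i$, where $\beta_i=q^{-1/2}\delta W\,b$ if $Y_i=f$, and $\beta_i=q^{-1/2}(\delta W\,\tilde b+\delta Z\,b)$ if $Y_i=p$. These vector fields are divergence free, because $w_j\cdot\delta w_j=0$ and $\delta(w_j\cdot z_j)=0$. By (A.1) and (A.2),
$$\|\beta_i\|,\ \ \delta Y_i,\ \ \delta\Sigma=O_\varepsilon(q^{-1/2}).\tag{4.3}$$
This estimate uses only the bound on operator norms. It holds at any point if $1/\varepsilon$ is replaced by $\|(W,\Xi)\|+\log d$.

**Step 2: the Gaussian reference.** Let $\bar Y=(\bar f,\bar p)\sim\mathcal N(0,\bar\Sigma)$. By (4.1),
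$$\bar f^s=\tilde f^s+\sum_{r<s}\varepsilon R_\theta(s,r)\,\bar p^r/\bar\nu^r,$$
with $\tilde f$ independent of $\bar p$; terms with $\bar\nu^r=0$ are omitted. Given $\tilde f$, the function $\mathcal E(\bar Y,\bar\nu)$ is the density of a predictable shift of $\bar p^s$ by $\bar\nu^sg^s_\mu/\varepsilon$. Under this density $\bar f$ solves (3.3), so
$$\mathbb E[\phi(\bar f)\,\mathcal E(\bar Y,\bar\nu)]=\mathbb E\phi(\eta_\mu).$$
This identity persists when the same deterministic vector is added to $\bar f$ and to $\omega$. Differentiating in that vector, and using $\partial_{p^s}\mathcal E=g_\mu^s\mathcal E/\varepsilon$, we find at $(\bar Y,\bar\nu)$
$$\mathbb E\mathcal E=1,\quad \mathbb E\,\partial_{f^s}\partial_{f^r}\mathcal E=0,\quad \mathbb E\,\partial_{p^s}\partial_{f^r}\mathcal E=\frac{R_\mu(s,r)}\varepsilon,\quad \mathbb E\,\partial_{p^s}\partial_{p^r}\mathcal E=\frac{C_\mu(s,r)}{\varepsilon^2},\tag{4.4}$$
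where $R_\mu(s,r)=0$ for $r>s$.

**Step 3: Gaussian approximation under the tilt.** Append $\nu-\bar\nu$ to $Y$, and zeros to $\bar Y$ and $\bar\Sigma$. With $x'$ an independent copy of $x$, define the Stein kernel
$$\Gamma_{ij}=\int_0^1\mathbb E_{x'}(\nabla_xY_i)\big(\rho x+\sqrt{1-\rho^2}\,x'\big)\cdot\nabla_xY_j(x)\,d\rho .$$
The Gaussian covariance identity [15, 16] states that $\mathbb E[Y_iF(Y)]=\sum_j\mathbb E[\Gamma_{ij}\partial_jF(Y)]$. Entries of $\Gamma$ involving $\nu$ are $O_\varepsilon(q^{-1/2})$ by Step 1. The others have mean $\Sigma_{ij}$ and gradient $O_\varepsilon(q^{-1/2})$. Thus $\Gamma-\bar\Sigma=O_\varepsilon(\vartheta)$.

Take $\bar Y$ independent of $x$ and put $Y_\lambda=\sqrt\lambda\,Y+\sqrt{1-\lambda}\,\bar Y$. Then
$$\frac d{d\lambda}\mathbb EF(Y_\lambda)=\frac12\sum_{ij}\mathbb E\big[\partial_i\partial_jF(Y_\lambda)(\Gamma_{ij}-\bar\Sigma_{ij})\big].\tag{4.5}$$

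Let $\mathcal E_\lambda$ be the value of $\mathcal E$ along this path. The interpolated $\nu$ is nonnegative, so $\mathcal E_\lambda\le\exp(C\varepsilon^{-2}\sum_s(|p^s|+|\bar p^s|))$. Lemma A.1 gives $\mathbb Ee^{ap}\le\mathbb E\exp(\pi^2a^2\|\nabla_xp\|^2/8)$. By Step 1, $\mathbb E\mathcal E_\lambda^2\le e^k$ with $k=\varepsilon^{-C}$, provided $c_0$ is small. Hölder's inequality and interpolation between $L^1$ and $L^2$ then give, for every random variable $A$,
$$\mathbb E[\mathcal E_\lambda|A|]\le\|\mathcal E_\lambda\|_{L^1}^{1-2/k}\|\mathcal E_\lambda\|_{L^2}^{2/k}\|A\|_{L^k}\le e\,(1+\mathbb E\mathcal E_\lambda)\|A\|_{L^k}.\tag{4.6}$$
The exponentially large second moment thus costs only a power of $1/\varepsilon$.

Every derivative of $\mathcal E$ of order at most four is $\mathcal E$ times an $O_\varepsilon(1)$ factor. By (4.5) and (4.6), $|\frac d{d\lambda}\mathbb E\mathcal E_\lambda|\le\varepsilon^{-C}\vartheta(1+\mathbb E\mathcal E_\lambda)$. Grönwall's lemma gives $\mathbb E\mathcal E_\lambda=1+O_\varepsilon(\vartheta)$, which is part 1 for $\Lambda$. The choice $F=\phi\,\mathcal E$ in (4.5) gives part 3. The choice $F=\partial_i\partial_j\mathcal E$ shows that (4.4) holds at $(Y,\nu)$ up to $O_\varepsilon(\vartheta)$.

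**Step 4: the derivative of $\Lambda$.** We have $\delta\Lambda=\sum_i\mathbb E[\partial_i\mathcal E\,\delta Y_i]$. If $i$ is an $f$ or $p$ coordinate, integration by parts gives
$$\mathbb E[\partial_i\mathcal E\,\delta Y_i]=\sum_j\mathbb E[\partial_i\partial_j\mathcal E\;\beta_i\cdot\nabla_xY_j].$$
If $j$ is also such a coordinate, (A.2) shows that $\beta_i\cdot\nabla_xY_j$ equals its mean $\mathbb E[Y_j\delta Y_i]$ up to $O_\varepsilon(1/q)$. If $j$ is a $\nu$ coordinate, this product is $O_\varepsilon(1/q)$.

For the remaining terms, write $\delta\nu=q^{-1}x^\top\delta W\,\hat b$ with
$$\hat b_j=\frac{2a_j^2}d\Big((\sigma'\sigma'')(w_j\cdot x)\,\|P_{w_j}x\|^2-\sigma'(w_j\cdot x)^2\,(w_j\cdot x)\Big).$$
The Jacobian of $\hat b$ has norm $O_\varepsilon(1)$, and $\mathbb E\delta\nu=0$. By (A.2), $\delta\nu=q^{-1}x\cdot v+O_\varepsilon(1/q)$, where $v=\delta W\,\mathbb E\hat b$ has norm $O(\sqrt q)$. Step 1 and (A.1) give $v\cdot\nabla_xY_j=O_\varepsilon(1)$ for every $j$. One more integration by parts yields $\mathbb E[\partial_\nu\mathcal E\,\delta\nu]=O_\varepsilon(1/q)$.

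Bounding all error terms with (4.6), we obtain
$$\delta\Lambda=\delta\Theta+O_\varepsilon(\vartheta q^{-1/2}),\qquad \Theta=\sum_{s,r}\Big(\frac{R_\mu(s,r)}\varepsilon\,\Sigma(p^s,f^r)+\frac{C_\mu(s,r)}{2\varepsilon^2}\,\Sigma(p^s,p^r)\Big).\tag{4.7}$$

**Step 5: the surrogate.** Let $m$ and $S$ be the mean and covariance of the Gaussian vector $(\sqrt d\,\bar V^s_\mu/\varepsilon)_{s\le t}$. A Gaussian integral gives
$$\log\bar\Lambda=\tfrac12\|\xi\|^2-\tfrac12(\xi-m)^\top(I+S)^{-1}(\xi-m)-\tfrac12\log\det(I+S).$$
For fixed $V$, both $\langle V,\nabla f\rangle$ and $\delta\langle V,\nabla f\rangle$ have $L^2$ norm $O_\varepsilon(q^{-1/2}\|V\|_F)$. The first bound is in Lemma A.2. The second follows by summing the column-wise bounds $Cq^{-1/2}\|V_j\|\|\delta w_j\|$. Therefore
$$\|m\|+\|\delta m\|=O_\varepsilon(N^{-1/2}),\qquad \|S\|+\|\delta S\|=O_\varepsilon(N^{-1}),\qquad \|\xi\|+\|\delta\xi\|=O_\varepsilon(N^{1/2}).$$
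Using $(I+S)^{-1}=I-S+S^2(I+S)^{-1}$, we get
$$\log\bar\Lambda=\xi\cdot m+\tfrac12\xi^\top S\xi-\tfrac12\operatorname{Tr}S+\mathrm{Rem},\qquad |\mathrm{Rem}|+|\delta\mathrm{Rem}|=O_\varepsilon(1/N).$$
The first two terms add up to $\Theta$. The quantity $\frac12\operatorname{Tr}S=\sum_sC_\mu(s,s)\bar\nu^s/(2\varepsilon^2)$ is constant, and by (4.1) it is the value of $\Theta$ at $\Sigma=\bar\Sigma$. Hence $\bar\Lambda=1+O_\varepsilon(\vartheta)$. By (4.3), also $\delta\bar\Lambda=\delta\Theta+O_\varepsilon(\vartheta q^{-1/2})$. Comparison with (4.7) completes the proof. ∎

## 5. Conclusion

DMFT remains exact for two-layer networks whose width is proportional to the dimension, once additive noise is replaced by a shared random potential. The theorem complements that of [1], which allows more general updates at bounded width.

Our assumptions require normalized neurons, prescribed readout weights and a fixed horizon. They exclude ReLU and the exactly quadratic activation, and the exponent $c$ has not been optimized. Relaxing these conditions, and solving (3.2) at long times, are left open.

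## Appendix A. Probability results

**Lemma A.1 (Maurey–Pisier [18, Theorem 2.2]).** *Let $\mathbf z,\mathbf z'$ be independent standard Gaussian vectors. Let $F$ be locally Lipschitz and integrable, with values in a normed space, and let $\psi$ be convex. Then $\mathbb E\psi(F-\mathbb EF)\le\mathbb E\psi(\frac\pi2DF(\mathbf z)\mathbf z')$.*

We use it for finite-dimensional or $C^1$ maps. Its proof, by rotating $\mathbf z$ into $\mathbf z'$, applies equally to functions of our smooth Gaussian fields. For vector-valued $F$ it gives
$$\|F-\mathbb EF\|_{L^k}\le C\sqrt k\,\big\|\,\|DF\|_F\big\|_{L^k}.\tag{A.1}$$
Applying (A.1) twice, for centered $F_1,F_2$ and a deterministic matrix $V$, gives
$$\|F_1^\top VF_2-\mathbb EF_1^\top VF_2\|_{L^k}\le Ck\,\|V\|_F\,\big\|\,\|DF_1\|\,\big\|_{L^{2k}}\big\|\,\|DF_2\|\,\big\|_{L^{2k}}.\tag{A.2}$$

Next consider a centered Gaussian process indexed by a bounded subset of $\mathbb R^{Cd}$. Suppose that its standard deviations are at most $a$ and that it is $ad^C$-Lipschitz in $L^2$. Dudley's inequality and Gaussian concentration [19] give
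$$\text{the supremum of its absolute value is }\prec a\sqrt d.\tag{A.3}$$

We realize the fields as $H^t(w)=\mathcal W(e^t\otimes\sigma_t(w\cdot x))$. Here $\mathcal W$ is an isonormal process on $\mathbb R^T\otimes L^2(\mathcal N(0,I_d))$, and $e^t\cdot e^s=C_g(t,s)$. By (A3), these fields have smooth versions. A smooth function on the sphere has a critical point, so a bound on its Hessian also bounds its gradient. Thus (A.3) gives
$$\sup_w\big(|H^t(w)|+\|\nabla H^t(w)\|+\|\nabla^2H^t(w)\|\big)\prec\|e^t\|\sqrt d .\tag{A.4}$$

**Lemma A.2 (One sample).** *For $W\in\mathbb S$, the variables $f(x;W)$ and $\langle V,\nabla f(x;W)\rangle$ are centered. The first is $C\|W\|$-Lipschitz in $x$, and the second has $L^2$ norm at most $Cq^{-1/2}\|W\|\|V\|_F$. The matrix $M(W,W')=q\,\mathbb E_xf^s(x;W')\nabla f^t(x;W)$ has columns*
$$a^t_j\sum_la^s_l\,\kappa_{ts}'(w_j\cdot w'_l)\,P_{w_j}w'_l .$$
*It is tame, and its operator norm is polynomially bounded in $\|(W,W')\|$. Both $\mathbb E_xf^t(x;W)f^s(x;W')$ and $q^{-1}\langle\Xi,M\rangle$ are observables.*

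*Proof.* The vector $b$ of Section 4.3 is centered, $C\|W\|$-Lipschitz and bounded by $C\sqrt q$. Moreover $P_{w_j}x$ is independent of $w_j\cdot x$. With (A.2), this gives the first claims. The formula for $M$ is Stein's lemma.

The matrix $\kappa_{ts}'(W^\top W')$ is the cross-covariance of $\sigma_t'(W^\top x)$ and $\sigma_s'(W'^\top x)$. By the Poincaré inequality, its operator norm is at most $C\|W\|\|W'\|$. Since $\kappa_{ts}'$ is Lipschitz, the claims about $M$ and $q^{-1}\langle\Xi,M\rangle$ follow by varying one factor at a time.

Finally, $\kappa_{ts}(0)=\kappa_{ts}'(0)=0$, so $|\kappa_{ts}(\rho)-\kappa_{ts}(\rho')|\le C(|\rho|+|\rho'|)|\rho-\rho'|$. Apply this and Cauchy–Schwarz to $\mathbb E_xf^tf^s=q^{-1}\sum_{j,l}a^t_ja^s_l\kappa_{ts}(w_j\cdot w_l')$. ∎

**Lemma A.3 (Uniform bounds on the data).** *Let $\tau^2=C_1\log d$ with $C_1$ large. Uniformly over $W\in\mathbb S$, unit vectors $v\in\mathbb R^q$ and matrices with $\|V\|_F\le1$,*
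$$\sum_\mu\|V^\top x_\mu\|^2\,\mathbf 1\{\|V^\top x_\mu\|>\tau\}\prec d,\tag{A.5}$$
$$\|W\|^{-2}\sum_\mu(v\cdot b(x_\mu))^2\prec N,\qquad \|W\|^{-2}\sum_\mu\langle V,\nabla f(x_\mu;W)\rangle^2\prec d.\tag{A.6}$$
*Here "uniformly" means that the supremum is taken before the $L^p$ norm.*

*Proof.* All these quantities are polynomially bounded in $d$ and $\|X\|$. It suffices to bound them outside an event of negligible probability.

By the Gaussian operator norm bound and a union bound, every submatrix $X_{\mathcal S}$ formed by a set $\mathcal S$ of rows satisfies $\|X_{\mathcal S}\|^2\le C(d+|\mathcal S|\log d)$. For the set of indices in (A.5),
$$\tau^2|\mathcal S|\le\|X_{\mathcal S}V\|_F^2\le C(d+|\mathcal S|\log d).$$
This proves (A.5) when $C_1\ge2C$.

The variable $v\cdot b(x)$ is $C\|W\|$-subgaussian. Apply Bernstein's inequality on a $d^{-10}$-net of the parameters, which has $\exp(CN\log d)$ points. This proves the first bound in (A.6).

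For the second bound, we may take $V$ tangent at $W$. Let $F=x^\top Vb=\sqrt q\,\langle V,\nabla f\rangle$. Fix an integer $k\ge2$, and let $\Pi$ project on the top $\min(k,q)$ right singular vectors of $V$. Then $V_2=V(I-\Pi)$ satisfies $\|V_2\|\le k^{-1/2}$. Gaussian concentration gives
$$\|\Pi b\|_{L^k}\le C\|W\|\sqrt k,\qquad \|V_2b\|_{L^k}\le C\|W\|,\qquad \|V_2^\top x\|_{L^k}\le C .$$
By (A.1), $x^\top V_2b$ is within $C\|W\|\sqrt k$ of its mean in $L^k$. That mean is $-\mathbb E\,x^\top V\Pi b$, which is also $O(\|W\|\sqrt k)$. On the event $\|V^\top x\|\le\tau$, we have $|x^\top V\Pi b|\le\tau\|\Pi b\|$.

Hence $F\,\mathbf 1\{\|V^\top x\|\le\tau\}$ is $C\tau\|W\|$-subgaussian, and Bernstein's inequality applies on the net as before. Since $F^2\le Cq\|V^\top x\|^2$, the other samples contribute $\prec qd$ by (A.5). The untruncated sum has a polynomially bounded Lipschitz constant, so the bound extends from the net. ∎

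## Appendix B. Proof of Lemma 4.1

Assume first that $C_\mu,R_\mu\prec1$. We use induction on $t$, uniformly over hybrids, noise levels, rotations of $B$ and functions satisfying (A4). We also use the standard bound $\|X\|\prec\sqrt N$.

**Operator norms follow from derivatives.** Let $A$ be $W^t$ or $U^t$, and suppose that $\sup_\delta\|\delta A\|_F\prec1$. For unit vectors $v,v'$, the gradient of $v^\top Av'$ in $\mathbf z$ is $\prec d^{-1/2}$, uniformly. Lemma A.1 and (A.3) give $\|A-\mathbb EA\|\prec1$.

By (A5) and the rotation invariance of all the noises, replacing $B$ by $OB$ replaces $\mathbb EA$ by $O\,\mathbb EA$. Rotate by an angle $\pi$ in a plane containing $v$. This changes the sign of $v^\top\mathbb EA\,v'$, while $B$ follows a path of Frobenius length $O(L)$. Hence $|v^\top\mathbb EA\,v'|\prec1$, and so $\|A\|\prec1$.

**Weights and outputs.** Suppose that the bounds hold before time $t$. Tameness of $h^t$ gives $\|\delta W^t\|_F\prec1$, and hence $\|W^t\|\prec1$. Lemma A.2 and (A.6) give $\|\delta y^t\|\prec\sqrt d$.

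To bound $y^t_\mu$, multiply the functions $g^s_\mu$ of that sample by $\lambda\in[0,1]$. Differentiation in $\lambda$ acts as an external field of norm $\prec d^{-1/2}$. Therefore $|\partial_\lambda y^t_\mu|\le C\|x_\mu\|\,\|\partial_\lambda W^t\|_F\prec1$. At $\lambda=0$ the weights are independent of $x_\mu$, and Lemma A.2 applies. Thus $y^t_\mu\prec1$. The vector $g=(g^t_\mu(y_\mu))_{\mu\in I}$ consequently satisfies
$$\|g\|_\infty\prec1,\qquad \|\delta g\|\prec\sqrt d .$$

**Curvature.** The Hessian of $w\mapsto\sum_\mu g_\mu\sigma(w\cdot x_\mu)$ on the sphere has quadratic form
$$Q(w,v)=\sum_\mu g_\mu\big[\sigma''(w\cdot x_\mu)(v\cdot x_\mu)^2-(w\cdot x_\mu)\,\sigma'(w\cdot x_\mu)\big],$$
for orthonormal $w,v$. We claim that
$$\sup_{w,v}|Q(w,v)|\prec d\sqrt q.\tag{B.1}$$

Any two orthonormal pairs are related by a rotation of a four-dimensional subspace. By equivariance, moving the pair has the same effect on $\mathbb EQ$ as moving $B$ along a path of length $O(L)$. Along that path $g$ has speed $\prec\sqrt d$, and the vector of brackets has norm $\prec\sqrt N$. So $\mathbb EQ$ oscillates by $\prec d\sqrt q$. Its average over pairs is zero, since it is proportional to the integral of a Laplacian over the sphere. Hence $\sup|\mathbb EQ|\prec d\sqrt q$.

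For the fluctuation, replace $(v\cdot x_\mu)^2$ by a smooth truncation that is unchanged for $|v\cdot x_\mu|\le\tau$ and is $O(\tau^2)$ together with its first two derivatives. By (A.5), this changes $Q$ and $\mathbb EQ$ uniformly by $\prec d$. The gradient in $\mathbf z$ of the truncated sum is at most
$$C(\|D_{\mathbf z}g\|+\|g\|_\infty)(\tau^2\sqrt n+\|X\|)\prec\sqrt N,$$
uniformly in $(w,v)$, and it is polynomially Lipschitz in $(w,v)$. Lemma A.1 in the supremum norm, followed by (A.3), proves (B.1).

**The gradient.** The variation of $\sum_{\mu\in I}V^t_\mu$ has three parts.

- The variation of $g$ contributes $\prec d^{-1}\sqrt d\,\|\delta g\|\prec1$, by (A.6).
- The variation of $W^t$ contributes $\prec\|\delta W^t\|_F$. This follows column by column from (B.1) and the gradient bound it implies.
- The explicit variation of $X$ contributes at most
$$\frac{C\|g\|_\infty}{d\sqrt q}\Big(\big\|[b(x_1)|\cdots|b(x_n)]\big\|+\|X\|\|W^t\|\Big)\|\delta X\|_F\prec1 ,$$
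again by (A.6).

The sum of the surrogates has the form (3.2), with kernels $\prec1$. Its variation through the weights is $\prec1$, by (A.4) and the tameness of $M$. Its random part is $\sqrt{q/d}\;\mathcal W(e^t\otimes\nabla f^t)$. By Lemma A.2, a shift of $\mathcal W$ of norm $\sqrt d$ changes this part by $\prec1$. The noises and external fields contribute $O(1)$. Thus $\|\delta U^t\|_F\prec1$, which gives $\|U^t\|\prec1$ and closes the induction.

**The kernels.** The bounds on $W^t$ used only kernels with indices below $t$. Applied to the effective process, they give $C_\theta(t,\cdot),R_\theta(t,\cdot)\prec1$. By (3.3) and (A4), $\eta^t_\mu$ and its derivatives in $\omega$ are then $\prec1$. Hence $C_\mu(t,\cdot),R_\mu(t,\cdot)\prec1$, and the initial assumption follows by induction. ∎

## Appendix C. Removing the perturbation

**The algorithm.** By Lemma 4.1, the truncation of $g$ is inactive except with negligible probability. Differentiation in the noise level acts as an external field of norm $\prec\sqrt q$. Lowering this level from $\varepsilon$ to $0$ therefore changes $q^{-1/2}W^t$ and $n^{-1/2}y^t$ by $\prec\varepsilon$, in Frobenius and Euclidean norm respectively. Both means in the theorem change by $\prec\varepsilon$.

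**The effective process.** We now mark perturbed quantities with a prime. Call a quantity *small* if it is $O(q^{-c})$ in $L^2$ for some $c=c(T,L)>0$. All normalized quantities below are also $\prec1$, so by Hölder's inequality smallness survives multiplication by a factor $\prec1$.

We will use one observation twice. Suppose that $C-C'$ and $CR-C'R'$ are small, for matrices $C,C'$ and vectors $R,R'\prec1$. Then
$$(R-R')^\top C\,(R-R')\ \text{ is small},\tag{C.1}$$
because $C(R-R')=(CR-C'R')+(C'-C)R'$.

Gaussian integration by parts gives two identities, with $r\le s$ in the first and $r<s$ in the second:
$$\sum_{k\le s}R_g(s,k)C_\theta(k,r)=\frac1N\sum_\mu\mathbb E[g^s_\mu(\eta_\mu)\,\omega^r],\qquad \sum_{k<s}R_\theta(s,k)C_g(k,r)=\frac{\mathbb E\,\mathcal W(e^r\otimes f^s(\cdot\,;\theta^s))}{\sqrt N}.\tag{C.2}$$
The numerator in the second identity is the smooth field $W\mapsto\mathcal W(e^r\otimes f^s(\cdot\,;W))$ evaluated at $\theta^s$. To obtain that identity, expand $\mathcal W$ in an orthonormal basis and use that it enters $u^k$ through $\sqrt{q/d}\;\mathcal W(e^k\otimes\nabla f^k)$.

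Assume by induction that, on the indices below $t$, the kernels $C_g$ and $C_\theta$ and the first expression in (C.2) differ from their primed versions by small amounts.

*Weights.* Couple the fields through the same $\mathcal W$, taking $e^s$ and $e'^s$ to be the columns of the square roots of the $t\times t$ matrices $C_g$ and $C_g'$. Since $\|\sqrt C-\sqrt{C'}\|\le\|C-C'\|^{1/2}$, each $e^s-e'^s$ is small. For $s<t$, the difference $q^{-1/2}(u^s-u'^s)$ splits into four terms.

- The change of field is small, by (A.4).
- The added noise is small.
- The change of weights is bounded by a factor $\prec1$ times $q^{-1/2}\max_{k\le s}\|\theta^k-\theta'^k\|_F$, by (A.4) and Lemma A.2.
- The change $\Delta=R_g(s,\cdot)-R_g'(s,\cdot)$ contributes at most $C\|\theta^s\|\,(\mathbb E_x(\sum_k\Delta_kf^k(x;\theta^k))^2)^{1/2}$, by Lemma A.2. The last factor has second moment $\Delta^\top C_\theta\Delta$, which is small by (C.1).

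Using tameness of the $h^s$ successively, we find that $q^{-1/2}\|\theta^s-\theta'^s\|_F$ is small for all $s\le t$.

*Outputs.* Let $t<T$. By Lemma A.2, $C_\theta-C_\theta'$ is small on the indices $\le t$. By (A.4), so is the change in the second expression of (C.2). For $s\le t$ and $\Delta=R_\theta(s,\cdot)-R_\theta'(s,\cdot)$, (C.1) now shows that
$$\frac1N\sum_\mu\mathbb E\Big(\sum_{k<s}\Delta_k\,g^k_\mu(\eta_\mu)\Big)^2=\Delta^\top C_g\Delta$$
is small. Couple $\omega$ and $\omega'$ through the square roots of their covariances. The functions $g^k_\mu$ are Lipschitz, and their truncation has a negligible effect. Subtracting the two versions of (3.3) shows successively that $\frac1n\sum_\mu\mathbb E(\eta^s_\mu-\eta'^s_\mu)^2$ is small for $s\le t$. This gives the induction hypothesis at $t+1$.

At $t=T$, we conclude that $\mathbb E\Phi(\theta)$ and $\frac1n\sum_\mu\mathbb E\phi(\eta_\mu)$ differ from their perturbed values by $O(q^{-c})$. This completes the proof of Theorem 3.1. ∎

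## References

[1] C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala, L. Zdeborová. Rigorous dynamical mean field theory for stochastic gradient descent methods. arXiv:2210.06591.

[2] M. Celentano, C. Cheng, A. Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572.

[3] Q. Han. Entrywise dynamics and universality of general first order methods. arXiv:2406.19061.

[4] G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782.

[5] Z. Fan, L. Wang. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093.

[6] Y. Dandi, D. Gamarnik, F. Pernice, L. Zdeborová. Rigorous asymptotics for first-order algorithms through the dynamical cavity method. arXiv:2603.14573.

[7] D. Bosch. A frozen Gaussian comparison for high-dimensional training dynamics. arXiv:2612.20275.

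[8] A. Montanari, P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. 2025.

[9] A. Maillard, E. Troiani, S. Martin, F. Krzakala, L. Zdeborová. Bayes-optimal learning of an extensive-width neural network from quadratically many samples. NeurIPS, 2024.

[10] J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore, R. Skerk. Statistical mechanics of extensive-width Bayesian neural networks near interpolation. 2025.

[11] S. Martin, G. Biroli, F. Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. 2026.

[12] D. T. Nguyen, Y. M. Lu, S. Sen. Quantitative universality of approximate message passing for rank-one quadratic sensing. arXiv:2610.05327.

[13] G. Ben Arous, A. Guionnet. Large deviations for Langevin spin glass dynamics. Probab. Theory Related Fields, 1995.

[14] A. Dembo, E. Lubetzky, O. Zeitouni. Universality for Langevin-like spin glass dynamics. Ann. Appl. Probab., 2021.

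[15] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. Probab. Theory Related Fields, 2009.

[16] I. Nourdin, G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.

[17] R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. arXiv:1708.03950.

[18] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, Springer, 1986.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
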